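# Exactly Five Invariances: Domain Invariant Representation Learning on Arbitrary Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Which invariance a representation should satisfy depends on the causal structure of the data. Wang and Veitch found three structures, each with its own invariance, by treating the invariant part of the features as one vertex of a six-vertex graph. We extend their classification to graphs with any number of invariant features and hidden variables, and we prove a matching converse. For every such graph we determine exactly which joint posteriors of environment and label the invariant features can induce. Apart from cases where the features are useless or unconstrained, there are exactly five answers. Four correspond to existing methods. The fifth, *reweighted marginal invariance*, arises when the invariant features include both causes and effects of the label. As consequences, we characterize the graphs on which invariant risk minimization is valid. We also give one criterion that generically recovers a discrete invariant part without knowledge of the graph, once there are more environments than classes.

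## 1 Introduction

A classifier fitted in a few environments often degrades in a new one. A common remedy is to require its representation $H=\phi(X)$ to be invariant across the training environments. Write $E$ for the environment and $Y$ for the label. Four requirements recur.

- **Marginal invariance:** $H\perp E$ [Gan+16].
- **Conditional invariance:** $H\perp E\mid Y$ [Li+18].
- **Sufficiency:** $Y\perp E\mid H$ [PBM16]. Invariant risk minimization (IRM) relaxes this [ABGL19].
- **Balanced sufficiency:** sufficiency holds after the classes are rebalanced in each environment. The g-IRM method relaxes this [WV22].

Wang and Veitch explain the first three causally [WV22, Theorems 6 and 10]. They show that a domain shift that is *causally invariant with spurious associations* (CISA) has one of three structures. In each structure, the invariant part of $X$ obeys one of the three independences. Recent work takes this list as exhaustive and selects from it using data [BW26].

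That result has two limits. First, the invariant part of $X$ is a single vertex, so it cannot contain both a cause and an effect of $Y$. Second, each structure is shown to imply an invariance, but the invariance is not shown to be the strongest one available.

We remove both limits for *local* criteria, which constrain $P(E,Y\mid H=h)$ at each $h$. All four requirements above are local. Exactly one more is needed.

- **Reweighted marginal invariance:** for some positive weight $w(h,y)$ shared by all environments, the weighted law $B\mapsto \mathbb E[w(H,Y)\mathbf 1\{H\in B\}\mid E=e]$ does not depend on $e$.

The paper proceeds in three steps.

1. We find the strongest valid local criterion for every graph (Theorem 5). Without locality, no finite classification exists (Proposition 6).
2. We determine when distributional invariance, IRM and g-IRM are valid. We then show that with $k$ classes, $k+1$ generic environments let a local criterion recover a discrete invariant part without knowing the graph, and that $k$ do not (Theorem 9).
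3. We attach to each invariance a predictor with a guarantee in unseen environments (Proposition 10).

## 2 Causally Invariant Domain Shifts on Arbitrary Graphs

Consider predicting an infection $Y$ from patient records at several hospitals. Infection depends on the local exposure $U$ and on a genotype $C$ that is equally common at every site. It causes a symptom $A$. Exposure also affects the testing protocol $Z$, which leaves artifacts $X_z$ in the record:

$$E\to U,\qquad U\to Y,\qquad U\to Z\to X_z,\qquad C\to Y\to A. \tag{2.1}$$

The part of the record unaffected by $Z$ is $(C,A)$. The confounder $U$ reaches it only through $Y$, as in the anti-causal CISA structure. Yet merging $C$ and $A$ into one vertex creates a cycle, and all four familiar invariances can fail (Appendix A). We therefore let the invariant part be a set of vertices.

**Invariant features.** There are $m\ge2$ environments and $k\ge2$ labels.

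**Definition 1.** An *environment graph* $G$ is a finite DAG whose vertices are $E$, $Y$, a nonempty set $S$ of *features*, and any number of *hidden* vertices. The vertex $E$ has no parents and is an ancestor of $Y$. A *model* on $G$ gives each vertex a Markov kernel from its parents. Features and hidden vertices may take values in any standard Borel spaces. A model is *finite* if all its state spaces are finite.

We read $S$ as the invariant part $X_z^\perp$ of [VDYE21; WV22]. The counterfactually invariant representations are then the functions of $S$. The variables $U$, $Z$ and $X_z$ count as hidden because such representations ignore them. Every CISA graph is an environment graph, since $U$ is a cause of $Y$.

**Invariance criteria.** The learner sees the features only after an unknown mixing, so a usable criterion cannot name individual vertices of $S$. It can, however, refer to posterior probabilities.

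**Definition 2.** The *prior table* and the *posterior table* of a representation $H$ are the $m\times k$ matrices
$$\pi(e,y)=P(E=e,Y=y),\qquad \rho_H(e,y)=P(E=e,Y=y\mid H).$$
A model has *overlap* if all entries of $\rho_S$ are positive almost surely.

**Definition 3.** A *local criterion* assigns to each positive prior table $\pi$ a set $\mathcal C(\pi)$ of positive tables. A representation $H$ *passes* if $\rho_H\in\mathcal C(\pi)$ almost surely. The criterion is *valid* for $G$ if $S$ passes in every model on $G$ with overlap.

A valid criterion never excludes the most informative counterfactually invariant representation. Penalties that average over $H$, such as equal-risk penalties and moment matching, are not local.

The following cones of positive tables will be the only ones we need. The vectors $a,b,w$ and the scalar $c$ are positive, and $\pi\mathbf 1$ is the vector of environment probabilities.

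| Type $\tau$ | Cone $K_\tau(\pi)$ | Meaning | Example graph |
|---|---|---|---|
| mar | $\{t: t\mathbf 1\propto\pi\mathbf 1\}$ | marginal invariance | $E\to Y\leftarrow C$ |
| con | $\{\pi\,\mathrm{diag}(b)\}$ | conditional invariance | $E\to Y\to A$ |
| suf | $\{ab^\top\}$ | sufficiency | $E\to C\to Y$ |
| bal | $\{\mathrm{diag}(a)\,\pi\,\mathrm{diag}(b)\}$ | balanced sufficiency | $R\leftarrow E\to Y\to A$ |
| rew | $\{t: tw=\pi\mathbf 1\text{ for some }w\}$ | reweighted marginal invariance | $E\to Y\to A,\ C\to Y$ |
| null | $\{c\pi\}$ | $H\perp(E,Y)$ | $E\to Y$, isolated feature |
| env | $\{\mathrm{diag}(a)\,\pi\}$ | $H\perp Y\mid E$ | $R\leftarrow E\to Y$ |
| free | all positive tables | no constraint | $E\to Y\to A,\ E\to A$ |

The first five rows are the five invariances. In types null and env, the features say nothing about the label within an environment.

### 2.1 Causal structures compatible with each invariance

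Write $u\Rightarrow v$ if there is a directed path from $u$ to $v$ whose interior vertices, if any, are all hidden. For distinct $u,v\in S\cup\{Y\}$, write $u\Leftrightarrow v$ if some hidden $\ell$ has $\ell\Rightarrow u$ and $\ell\Rightarrow v$.

The *districts* are the connected components of $S\cup\{Y\}$ under $\Leftrightarrow$. Let $D_Y$ be the district containing $Y$. A vertex $u\in\{E,Y\}$ *feeds* a district if $u\Rightarrow v$ for some feature $v$ in it.

**Definition 4.** The graph $G$ is *crossed* if at least one of the following holds:

1. $E$ feeds $D_Y$.
2. $E\Rightarrow Y$ and $Y$ feeds $D_Y$.
3. $E$ and $Y$ both feed some district other than $D_Y$.

A crossed graph has *type* free. An uncrossed graph with $E\not\Rightarrow Y$ has type suf. For an uncrossed graph with $E\Rightarrow Y$, consider three conditions:

- **(R)** Some feature $R$ has $E\Rightarrow R$.
- **(A)** Some feature $A$ has $Y\Rightarrow A$.
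- **(C)** Some feature $C$ has $C\Rightarrow Y$ or $C\Leftrightarrow Y$.

Its type is then given by this table.

| | neither (R) nor (A) | (A) only | (R) only | (R) and (A) |
|---|---|---|---|---|
| **not (C)** | null | con | env | bal |
| **(C)** | mar | rew | free | free |

**The three CISA structures.** The anti-causal, confounded-outcome and confounded-descendant templates of [WV22] have types con, mar and suf, respectively.

**Causes and effects together.** Graph (2.1) has type rew. So does $E\to Y\to A\to C$ with a hidden common cause of $Y$ and $C$.

**Two separate shifts.** Type bal covers problems where the environment changes the label frequencies and, through a separate mechanism, some of the features.

Our main result is that the type determines exactly what can be enforced locally. All proofs are in Appendix B.

**Theorem 5.** *Let $G$ be an environment graph of type $\tau$.*

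1. *(Soundness.) In every model on $G$ with overlap, $\rho_S\in K_\tau(\pi)$ almost surely.*
2. *(Completeness.) Let $\pi$ be any positive prior table and let $t_1,\dots,t_n\in K_\tau(\pi)$. There are $\varepsilon>0$ and a finite model on $G$, with overlap and prior $\pi$, in which distinct feature values $s_1,\dots,s_n$ satisfy*
$$P(E=e,Y=y,S=s_i)=\varepsilon\,t_i(e,y)\qquad\text{for all }e,y,i.$$
3. *(Distinctness.) The eight cones are distinct whenever $\pi$ has rank at least two.*

*In particular, a local criterion is valid for $G$ if and only if, for every $\pi$, it accepts every probability table in $K_\tau(\pi)$.*

Part 2 realizes any finite list of tables in one model. So nothing is gained by criteria that relate the posteriors at several feature values. What the theorem leaves open is how much total probability the listed tables can carry. That finer question has infinitely many answers.

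**Proposition 6.** *Let $m=k=2$, and let $\mathcal L(G)$ be the set of laws of $\rho_S$ over models on $G$ with overlap. Infinitely many different sets $\mathcal L(G)$ occur, even among graphs of type bal with no hidden vertices.*

## 3 Domain Invariant Representation Learning

The ideal program of [WV22] minimizes training risk over all functions of $S$. A practical method replaces this constraint with an observable one. Theorem 5 tells us when the replacement is justified.

### 3.1 Distributionally Invariant Learning

One might want a criterion that every function of $S$ passes, and not only $S$ itself. Only two of the five invariances have this property.

**Corollary 7.** *If $G$ has type mar, con, null or env, then in every model with overlap, every $\phi(S)$ passes $K_\tau$. For the other four types, a local criterion passed by every $\phi(S)$ in every model with overlap must accept all positive probability tables.*

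This corrects part 3 of [WV22, Theorem 10], which asserts $Y\perp E\mid\phi(X)$ for every counterfactually invariant $\phi$ in the confounded-descendant case. A constant $\phi$ violates this whenever the label frequencies shift. Corollary 7 shows that no weaker nontrivial local criterion can replace it. The assertion does hold when $P(Y\mid S)$ is a function of $\phi(S)$, since then $Y\perp(E,S)\mid\phi(S)$.

### 3.2 Invariant Risk Minimization

With an unrestricted predictor on top of $H$, the IRM constraint is local: the rows of $\rho_H$, normalized as label distributions, must share a Bayes action. For a positive reference distribution $P_0$, g-IRM asks the same of the table $\rho_H(e,y)P_0(y)/\pi(e,y)$. For a strictly proper loss, these two criteria are exactly $K_{\rm suf}$ and $K_{\rm bal}$.

Call a loss *nontrivial* if every positive label distribution has a Bayes action and some two of them share none.

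**Corollary 8.** *For every nontrivial loss:*

1. *IRM is valid for $G$ if and only if $G$ has type suf.*
2. *g-IRM is valid for $G$ if and only if $G$ has type bal, con, env or null.*

Wang and Veitch introduced g-IRM as a relaxation for anti-causal problems. With a strictly proper loss, it is also the strongest valid local criterion for a separate family of graphs.

### 3.3 Learning Without the Causal Structure

Because the list of types is finite, one criterion can cover them. Define
$$\mathcal C^*=\begin{cases}K_{\rm suf}\cup K_{\rm bal}\cup K_{\rm rew}&\text{if }m>k,\\ K_{\rm suf}\cup K_{\rm bal}\cup K_{\rm mar}&\text{if }m\le k.\end{cases}$$

To ask whether $\mathcal C^*$ removes spurious features, fix a finite model on $G$ with overlap, and discard feature values of probability zero. Append a spurious factor and spurious features,
$$Z\sim\theta(\cdot\mid E,Y),\qquad X_z\sim\mu(\cdot\mid Z,S),$$
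each finite with at least two values. The learner observes an arbitrary bijective encoding $X$ of $(S,X_z)$. Below, "almost every" refers to Lebesgue measure on the kernels $(\theta,\mu)$.

**Theorem 9.**

1. *Suppose $G$ does not have type free, and suppose $m\ge k+1$ if it has type rew. For almost every $(\theta,\mu)$, the representation $S$ passes $\mathcal C^*$, and every $\phi(X)$ that passes $\mathcal C^*$ is a function of $S$. Hence every risk minimizer subject to $\mathcal C^*$ solves the ideal program.*
2. *Suppose $G$ has type rew and $m\le k$. Take any model in which $\rho_S$ always has rank $m$; such models exist. For a set of $(\theta,\mu)$ of positive measure, $X$ itself passes every local criterion valid for $G$, and its optimal log loss is strictly below that of every function of $S$.*

### 3.4 Summary

**Each graph has one strongest local criterion.** The familiar invariances cannot be sharpened locally on their own graphs. Graphs such as (2.1) need the fifth.

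**The graph need not be known in the generic discrete setting.** Two environments suffice for the four familiar invariances. For the fifth, a local criterion needs exactly $k+1$.

## 4 Insights for Robust Prediction

Now suppose that only some of the $m$ environments are seen in training. Write $P_e$ for the law given $E=e$. Each invariance suggests a predictor $g(y\mid s)$ computed from the training environments.

**Sufficiency.** Take $g(y\mid s)=P_e(y\mid s)$ for any training environment $e$.

**Conditional invariance and balanced sufficiency.** Take $g(y\mid s)\propto P_e(y\mid s)/P_e(y)$.

**Reweighted marginal invariance.** Assume that the training rows of $\rho_S$ have rank $k$. Solve $\sum_y\rho_S(e,y)w(y)=P(E=e)$ over the training environments, and take $g(y\mid S)\propto1/w(y)$. The training data determine this system up to a scalar, which does not affect $g$.

**Marginal invariance.** The weights are constant, so $g$ is uniform. This agrees with the absence of robustness guarantees for confounded outcomes in [WV22].

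**Proposition 10.** *Consider a model with overlap on a graph of one of these five types, with the rank assumption in type rew. In every environment $e$, seen or unseen,*
$$\mathbb E_e\big[1/g(Y\mid S)\big]\le k.$$
*Hence $g$ has log loss at most $\log k$, and the set $\{y:g(y\mid S)>\alpha/k\}$ contains $Y$ with probability at least $1-\alpha$. In types mar, con, bal and rew, $g$ is the posterior of $Y$ when the label is assigned uniformly at random by intervention.*

In type rew, the shared weights therefore recover the interventional likelihood ratios between labels. The learner never has to say which features are causes and which are effects.

## 5 Related Work

**Causal structure and invariance.** The closest work is [WV22], which builds on the counterfactual invariance of [VDYE21]. Behnam and Wang [BW26] select among its three invariances from data. The sufficiency condition is studied with hidden variables in [BLMV26; KSP26]. Fawkes and Evans [FE23] show that independence does not in general imply counterfactual invariance. Theorem 9 avoids this obstacle by treating deterministic functions of a discrete input under generic mechanisms, with a measure-zero argument in the style of [Mee95].

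**Shifts in the label mechanism.** Sparse joint shift [CZZ22] and invariant matching [GX26] handle causes and effects of the label together, using designated subsets of coordinates. Reweighted marginal invariance needs no coordinates. Balanced sufficiency is a special case of factorizable joint shift [HYW21]. Predicting under an intervention on the label is the idea of graph surgery [SSS19]. Proposition 10 identifies that predictor from a mixed representation, and its bound is a standard likelihood-ratio calculation.

**Constraints in hidden-variable models.** With known discrete coordinates, the equality constraints of a hidden-variable DAG are characterized in [Eva18]. Our soundness proof adapts the district factorization [TP02], and the fifth invariance is a coordinate-free relative of the Verma constraint [VP90]. The completeness proof selects rare outcomes of a shared random key, as in the detection loophole for Bell experiments [Pea70]. Proposition 6 uses the bi-martingales of [AH86]. Unbounded round hierarchies are also known in information complexity [BGPW13].

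## 6 Conclusion

On arbitrary environment graphs, the three invariances of Wang and Veitch become five, and no further informative local invariance exists. The graph's type says which one applies. In the generic discrete setting, the invariant part can be recovered without knowing which of the five applies.

The results concern population distributions with finitely many labels and no selection bias. Non-local criteria can be stronger on particular graphs, and the lower bound of $k+1$ environments does not apply to them.

## A Demonstration

Take graph (2.1) with three equally likely environments, $U=E$, and a uniform bit $C$. Set
$$P_e(Y=1\mid C=1)=\tfrac15,\tfrac25,\tfrac45,\qquad P_e(Y=1\mid C=0)=\tfrac15,\tfrac15,\tfrac25,$$
for $e=1,2,3$, and let the bit $A$ equal $Y$ with probability $2/3$. With columns $y=0,1$, the prior and the posterior at $(C,A)=(1,1)$ are
$$\pi\propto\begin{pmatrix}8&2\\7&3\\4&6\end{pmatrix},\qquad \rho\propto\begin{pmatrix}4&2\\3&4\\1&8\end{pmatrix}.$$

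The row sums $6,7,9$ differ, so marginal invariance fails. The table $\rho$ has rank two, so sufficiency fails. The entrywise ratio $\rho/\pi$ has rank two, so conditional invariance and balanced sufficiency fail.

The weights $w=(2,1)$ give every row the total $10$, so the table lies in $K_{\rm rew}(\pi)$. Normalizing $1/w$ gives $(1/3,2/3)$, which is the stable likelihood $P(A=1\mid Y=y)$.

## B Proofs

### B.1 Three lemmas

The first lemma is a standard reduction; compare [Eva16].

**Lemma 11.** *The laws of $(E,Y,S)$ given by models on $G$ are exactly those generated as follows. Draw $E$ and sources $\xi_\ell$, one for each hidden vertex, all independently. Then draw each $v\in S\cup\{Y\}$, in topological order, from a kernel $\kappa_v$ that reads only the sources $\xi_\ell$ with $\ell\Rightarrow v$ and the non-hidden vertices $u$ with $u\Rightarrow v$. Finite sources and features give a finite model.*

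*Proof.* Given a model, write each hidden vertex as a measurable function of its parents and an independent uniform source, and substitute recursively. Conversely, let each hidden vertex store its source and the values of its parents. The parents of $v$ then hold everything that $\kappa_v$ reads. ∎

**Lemma 12.** *Let $G$ be uncrossed. For every model on $G$ there are a probability measure $Q$ and bounded nonnegative functions $a,f,b$ with*
$$P_e(Y=y,S\in ds)=a(e,s)\,f(e,y,s)\,b(y,s)\,Q(ds).$$
*They have the following properties.*

1. *$a\equiv1$ unless (R) holds, and $b\equiv1$ unless (A) holds.*
2. *If $E\not\Rightarrow Y$, then $f$ does not depend on $e$.*
3. *If $E\Rightarrow Y$, then $\sum_yf(e,y,s)=1$, and $a(e,s)b(y,s)Q(ds)$ is the law of $S$ in environment $e$ under $do(Y=y)$. If in addition (C) fails, then $f(e,y,s)=P_e(y)$.*

*Proof.* Use Lemma 11. For each feature $v$, let $\bar\kappa_v$ be the average of $\kappa_v$ over the $mk$ settings of $(e,y)$. Since $\kappa_v\le mk\,\bar\kappa_v$ and the spaces are standard Borel, there is a bounded, jointly measurable density $r_v=d\kappa_v/d\bar\kappa_v$. We can choose it to depend on $e$ only if $E\Rightarrow v$, to depend on $y$ only if $Y\Rightarrow v$, and to equal $1$ if neither holds. Put $r_Y=\kappa_Y(y\mid\cdot)$.

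Let $Q$ be the joint law of the sources and features when the features use the kernels $\bar\kappa_v$. We also write $Q$ for its marginal on $S$. Then
$$P_e(Y=y,d\xi,ds)=\prod_{v\in S\cup\{Y\}}r_v\cdot Q(d\xi,ds).$$

By the definition of $\Leftrightarrow$, each source can be read in at most one district. Let $\xi_D$ collect the sources of district $D$. In the DAG that generates $Q$, two sources with a common child belong to the same district. So $S$ separates $\xi_D$ from all other sources in the moral graph. The directed global Markov property [LDLL90] says that separation in this graph implies conditional independence. Hence the blocks $\xi_D$ are independent given $S$ under $Q$, and
$$P_e(Y=y,ds)=\prod_Df_D(e,y,s)\,Q(ds),\qquad f_D=\mathbb E_Q\Big[\prod_{v\in D}r_v\,\Big|\,S=s\Big].$$

No district $D\neq D_Y$ is fed by both $E$ and $Y$, and one fed by neither has $f_D=1$. Among these districts, let $a$ be the product of $f_D$ over those fed by $E$, and let $b$ be the product over those fed by $Y$. Put $f=f_{D_Y}$. This gives the factorization and part 1. Part 2 holds because $E$ does not feed $D_Y$.

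Now let $E\Rightarrow Y$. Neither $E$ nor $Y$ feeds $D_Y$, so $r_v=1$ for every feature in $D_Y$. Thus $f=\mathbb E_Q[r_Y\mid S]$, which sums to one over $y$. Intervening on $Y$ deletes the factor $r_Y$ and leaves the density $ab$.

Finally, if (C) fails, then $\kappa_Y$ reads only $e$ and sources that no feature reads. These sources are independent of $S$ under $Q$, so $f=P_e(y)$. ∎

**Lemma 13.** *Let $K$ be one of $K_{\rm suf}(\pi)$, $K_{\rm bal}(\pi)$ and $K_{\rm rew}(\pi)$. Every positive table is a sum of $mk$ tables in $K$.*

*Proof.* We first show that the closure of $K$ contains the matrix unit at each position $(e_0,y_0)$. Let $a$ and $b$ equal $1$ at $e_0$ and $y_0$ respectively, and $\eta$ elsewhere. As $\eta\to0$, both $ab^\top$ and $\mathrm{diag}(a)\,\pi\,\mathrm{diag}(b)$ tend to positive multiples of the unit.

For rew, choose a positive table $q$ with $q\mathbf 1=\pi\mathbf 1$, with $q(e_0,y_0)=P(E=e_0)/2$, and with $q(e,y_0)=\eta$ for $e\ne e_0$. Then $q\,\mathrm{diag}(b)$ lies in $K_{\rm rew}$ and also tends to a positive multiple of the unit.

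Given a positive table $t$, choose $mk$ elements of $K$ sufficiently close to the $mk$ units. They form a basis. The coordinates of $t$ in this basis are close to its entries, so they are positive. ∎

### B.2 Theorem 5: soundness and distinctness

**Soundness.** There is nothing to prove for type free. Otherwise, Lemma 12 gives
$$\rho_S\propto\mathrm{diag}(a)\,q\,\mathrm{diag}(b),\qquad q(e,y)=P(E=e)f(e,y,S).$$
By overlap, all three factors are positive almost surely.

If $E\not\Rightarrow Y$, then $q$ has rank one, and so does $\rho_S$. If $E\Rightarrow Y$, then $q\mathbf 1=\pi\mathbf 1$, and $q=\pi$ unless (C) holds. Together with part 1 of Lemma 12, this gives each entry of the table in Definition 4. In type rew, take $w\propto1/b$.

**Distinctness.** The cones null, env, con and mar are convex. Their dimensions are $1$, $m$, $k$ and $mk-m+1$, all below $mk$. The cone env meets con and mar only in null, and $k<mk-m+1$. So these four are distinct and proper.

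The cones suf and bal have dimension $m+k-1<mk$. They differ because $\pi$ lies in bal but not in suf. Both contain tables with
$$t(1,y)/P(E=1)>t(2,y)/P(E=2)\quad\text{for all }y,$$
and rew contains no such table. So these three are distinct and proper. By Lemma 13 they are not convex, which separates them from the first four. ∎

### B.3 Theorem 5: completeness

We build models in the form of Lemma 11. Unused features are constant. A feature with several jobs has one coordinate for each. The constant $\delta>0$ is small enough that all the output probabilities below are less than one.

**A carrier for the prior.** For any positive prior $\pi'$, we construct a mechanism for $Y$ and a finite variable $T$, readable from the features, such that $(E,T,Y)$ has a positive law with marginal $\pi'$.

If $E\Rightarrow Y$, let $T$ be constant and draw $Y$ from $\pi'(y\mid e)$.

Otherwise, since $E$ is an ancestor of $Y$, there are features with $E\Rightarrow v_1\Rightarrow\cdots\Rightarrow v_j\Rightarrow Y$. Use Lemma 13 to write $\pi'=\sum_h\sigma_h$ with each $\sigma_h$ positive and of rank one. The law $P(E=e,T=h,Y=y)=\sigma_h(e,y)$ is a Markov chain $E\to T\to Y$. Let $v_1$ draw $T$ given $E$, let the other $v_i$ copy it, and draw $Y$ given $T$.

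In both cases, fix one value $h_0$ of $T$.

**Type suf.** Choose $\varepsilon$ so that $\pi-\varepsilon\sum_it_i$ is positive, and decompose this remainder by Lemma 13. Use the carrier whose tables $\sigma_h$ are the $\varepsilon t_i$ together with the pieces of the remainder.

**Uncrossed graphs with $E\Rightarrow Y$.** In type null, we have $t_i=c_i\pi$. Draw $Y$ from $\pi(y\mid e)$, and let one feature be independent noise that equals $i$ with probability $\delta c_i$.

In the other types we can write
$$t_i=\mathrm{diag}(a_i)\,q_i\,\mathrm{diag}(b_i).$$
Here $a_i=\mathbf 1$ unless (R) holds, $b_i=\mathbf 1$ unless (A) holds, and $q_i=\pi$ unless (C) holds, in which case $q_i\in K_{\rm mar}(\pi)$. This covers the two free entries of the table, because rescaling rows moves any positive table into $K_{\rm mar}(\pi)$.

Choose a witness $R$, $A$ or $C$ for each condition that holds. We cannot have $R=A$, since the graph would be crossed. We cannot have $A=C$, since the graph would be cyclic or crossed. If $R=C$, then $C\Leftrightarrow Y$ would make the graph crossed, so $E\Rightarrow C\Rightarrow Y$. Together with $E\Rightarrow Y$, this lets $(E,C,Y)$ have any finite joint law, and we are done. So assume that the witnesses are distinct.

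- If (C) holds, give $C=i$ the table $\delta q_i$, and give $C=0$ the positive table $\pi-\delta\sum_iq_i$. All these tables have row sums proportional to $\pi\mathbf 1$, so $C\perp E$. We can therefore draw $C$ from its marginal and then draw $Y$ given $(E,C)$. If only $C\Leftrightarrow Y$ holds, put the value of $C$ in a shared source.
- If (C) fails, draw $Y$ from $\pi(y\mid e)$.
- If (R) holds, let $R=i$ with probability $\delta a_i(E)$ for each $i$, and let $R=0$ with the remaining positive probability.
- If (A) holds, do the same for $A$ with probabilities $\delta b_i(Y)$.

Let $s_i$ be the value at which all witnesses equal $i$. Its table is $\delta^jt_i$, where $j$ is the number of witnesses. The prior is $\pi$. Overlap holds because all factors are positive.

**Crossed graphs.** Now the $t_i$ are arbitrary positive tables. Take a set of $N$ *keys*, with $N$ large. It contains the pairs $(i,\lambda)$ with $i\le n$ and $\lambda\le mk$. Call the other keys *idle*.

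We *link* the endpoints of a simple path $u_0\Leftrightarrow\cdots\Leftrightarrow u_j$, whose interior vertices are features, as follows. Each consecutive pair receives an independent uniform key through a shared source. Each interior vertex reports whether its two keys agree. If $j=0$, the single vertex draws a private key. Put $J=\max(j,1)$. For any given key, the probability that all reports say "agree" and both endpoints hold that key is $N^{-J}$.

In each case below, an endpoint feature outputs $0$ unless stated otherwise. The value $s_i$ is the one at which $T=h_0$, all reports say "agree", and all endpoint features output $i$.

*Case 1: $E$ feeds $D_Y$.* Choose a feature $R\in D_Y$ with $E\Rightarrow R$, and link it to $Y$. By Lemma 13, write $t_i=\sum_\lambda\alpha_{i\lambda}\beta_{i\lambda}^\top$ with positive vectors, where each $\beta_{i\lambda}$ sums to one.

With key $(i,\lambda)$, draw $Y$ from $\beta_{i\lambda}$. With an idle key, let $Y$ follow the carrier for the table $\pi'$ defined by
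$$\pi=\Big(1-\frac{nmk}N\Big)\pi'+\frac1N\sum_{i,\lambda}(\pi\mathbf 1)\beta_{i\lambda}^\top .$$
This table has row sums $\pi\mathbf 1$ and is positive for large $N$. The variable $T$ is generated without reference to the keys, so the overall prior is $\pi$.

With key $(i,\lambda)$ and $E=e$, let $R$ output $i$ with probability $\delta\alpha_{i\lambda}(e)/P(E=e,T=h_0)$. Summing over $\lambda$ shows that the table of $s_i$ is $\delta N^{-J}t_i$.

*Case 2: $E\Rightarrow Y$ and $Y$ feeds $D_Y$.* Choose a feature $A\in D_Y$ with $Y\Rightarrow A$, and link it to $Y$. By Lemma 13 for rew, write $t_i=\sum_\lambda q_{i\lambda}\,\mathrm{diag}(b_{i\lambda})$ with $q_{i\lambda}\mathbf 1=\pi\mathbf 1$.

With key $(i,\lambda)$, draw $Y$ from $q_{i\lambda}(y\mid e)$. With an idle key, draw it from $\pi'(y\mid e)$, where
$$\pi=\Big(1-\frac{nmk}N\Big)\pi'+\frac1N\sum_{i,\lambda}q_{i\lambda}.$$
Again $\pi'$ is positive for large $N$, and the prior is $\pi$. With key $(i,\lambda)$, let $A$ output $i$ with probability $\delta b_{i\lambda}(Y)$. The table of $s_i$ is $\delta N^{-J}t_i$.

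*Case 3: $E$ and $Y$ feed a district $D\ne D_Y$.* Choose $R,A\in D$ with $E\Rightarrow R$ and $Y\Rightarrow A$, and link them. Generate $Y$ by the carrier for $\pi$, and put $B(e,y)=P(E=e,T=h_0,Y=y)$. By Lemma 13, write the entrywise quotient as $t_i/B=\sum_\lambda\alpha_{i\lambda}\beta_{i\lambda}^\top$.

When $R$ holds $(i,\lambda)$, it outputs $i$ with probability $\delta\alpha_{i\lambda}(E)$. When $A$ holds $(i,\lambda)$, it independently outputs $i$ with probability $\delta\beta_{i\lambda}(Y)$. The prior is unchanged, and the table of $s_i$ is $\delta^2N^{-J}t_i$.

*Overlap.* In each case, fix the keys and the value of $S$. Their joint probability with $(E,Y)=(e,y)$ is a product of factors. Each factor is either positive for all $(e,y)$ or zero for all $(e,y)$. After summing over the keys, each value of $S$ therefore has a positive table or the zero table. ∎

### B.4 Proposition 6

For $j\ge2$, let $G_j$ have the edge $E\to Y$ and features $S_1,\dots,S_j$. The parents of $S_i$ are all earlier features, together with $E$ for odd $i$ and $Y$ for even $i$. This graph has type bal.

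Take $\pi$ uniform. Observing $S_i$ rescales the rows of the current posterior when $i$ is odd, and its columns when $i$ is even. So the posterior always has rank one and is determined by
$$M_i=\big(P(E=1\mid S_1,\dots,S_i),\ P(Y=1\mid S_1,\dots,S_i)\big).$$
This is a martingale that starts at $(\frac12,\frac12)$ and moves horizontally and vertically in turn.

Conversely, any such martingale in $(0,1)^2$ with binary steps is realizable. To split a first coordinate $u=\lambda u'+(1-\lambda)u''$, send the first signal with probability $\lambda u'/u$ if $E=1$, and with probability $\lambda(1-u')/(1-u)$ otherwise. Vertical steps use $Y$ in the same way.

Define points by
$$p_0=(0,0),\quad p_1=(2,0),\quad p_{2i}=(2i-1,2i),\quad p_{2i+1}=(2i+2,2i-1),$$
$$o_0=p_0,\quad o_1=(1,0),\quad o_{2i}=(2i-1,2i-1),\quad o_{2i+1}=(2i+1,2i-1),$$
for $i\ge1$. Fix $n$ and let $F=\{p_0,\dots,p_{2n}\}$. Let $B_l$ be the smallest axis-parallel box containing $p_0,\dots,p_l$. Thus $B_{2i}=[0,2i]^2$ and $B_{2i+1}=[0,2i+2]\times[0,2i]$. Identify this picture with a shrunken translate in which $o_{2n}=(\frac12,\frac12)$ and $B_{2n}\subset(0,1)^2$.

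Each $o_l$ with $l\ge1$ lies inside the segment from $o_{l-1}$ to $p_l$. That segment is horizontal for odd $l$ and vertical for even $l$. Consider the martingale that starts at $o_{2n}$, moves from $o_l$ to $p_l$ or $o_{l-1}$, and stops on reaching $F$. It gives a law $\nu_n\in\mathcal L(G_{2n+1})$ supported on $F$.

Suppose $\nu_n\in\mathcal L(G_j)$. The prior is the mean posterior, so it is uniform. We claim that if $M_i\in F\cup B_l$ almost surely, then $M_{i-1}\in F\cup B_{l+1}$ almost surely.

Given the past, $M_i$ lies on an axis-parallel line and has mean $M_{i-1}$. For $l'\ge l+2$, an axis-parallel line through $p_{l'}$ misses $B_l$ and every other point of $F$. If our line contains such a point of $F$, then $M_{i-1}$ equals that point. Otherwise the line meets $F\cup B_l$ only within the convex set $B_{l+1}$. This proves the claim.

Starting from $M_j\in F\cup B_0$, we obtain $o_{2n}=M_0\in F\cup B_j$. But $o_{2n}\notin F\cup B_{2n-1}$, so $j\ge2n$. Hence $\mathcal L(G_{2n+1})\neq\mathcal L(G_j)$ for all $j<2n$. ∎

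### B.5 Corollaries 7 and 8

*Proof of Corollary 7.* We have $\rho_{\phi(S)}=\mathbb E[\rho_S\mid\phi(S)]$. The cones mar, con, null and env consist of the positive tables in a linear subspace, so conditional averaging preserves them.

In the other types, Lemma 13 writes any positive probability table as $t=\sum_it_i$ with $t_i\in K_\tau(\pi)$. Take the model from part 2 of Theorem 5, and let $\phi$ merge $s_1,\dots,s_n$. The merged value has positive probability and posterior $t$. ∎

*Proof of Corollary 8.* Let $\nu,\nu'$ be positive label distributions with no common Bayes action. By Theorem 5, it suffices to check the cones.

A rank-one table passes IRM. Every cone other than $K_{\rm suf}$ contains $\pi$. If two rows of $\pi$ are proportional to $\nu$ and $\nu'$, this table fails IRM.

Every table in $K_{\rm bal}(\pi)$ has rank one after the g-IRM reweighting, so it passes. This cone contains con, env and null.

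For suf and free, choose two rows of $\pi$ proportional to $P_0/\nu$ and $P_0/\nu'$. The uniform table then fails g-IRM. For mar and rew, choose all rows of $\pi$ proportional to $P_0$. A positive table with row sums $\pi\mathbf 1$ and two rows proportional to $\nu$ and $\nu'$ then fails. ∎

### B.6 Theorem 9

*Part 1.* The representation $S$ passes by Theorem 5.

The set $\mathcal C^*(\pi)$ is a Lebesgue-null cone in $\mathbb R^{m\times k}$. Indeed, suf, bal and mar have dimension below $mk$. If $m>k$, then every $t\in K_{\rm rew}(\pi)$ makes the $(k+1)$-minors of $[\,t\mid\pi\mathbf 1\,]$ vanish, and these minors are nonzero polynomials in $t$.

For a set $B$ of values of $(S,X_z)$, write $B_s=\{x:(s,x)\in B\}$. Call $B$ *split* if some $B_s$ is neither empty nor everything. If $\phi(X)$ is not a function of $S$, then one of its level sets is split. The table of $B$ is
$$t_B(e,y)=\sum_z\theta(z\mid e,y)\,\gamma_{e,y}(z),\qquad\gamma_{e,y}(z)=\sum_sP(e,y,s)\,\mu(B_s\mid z,s).$$

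Fix a split $B$ and two values $z_1\ne z_2$. By overlap, each difference $\gamma_{e,y}(z_1)-\gamma_{e,y}(z_2)$ is a nonconstant affine function of $\mu$. So for almost every $\mu$, all these differences are nonzero.

For such a $\mu$, the entry $t_B(e,y)$ is a nonconstant affine function of $\theta(\cdot\mid e,y)$ alone. If $\theta$ is drawn uniformly, the entries are therefore independent and have densities. Hence $t_B$ has a density on $\mathbb R^{m\times k}$. Since $\pi$ does not depend on $(\theta,\mu)$, we get $t_B\notin\mathcal C^*(\pi)$ almost surely. Fubini's theorem and a union over the finitely many split sets show that only functions of $S$ pass.

The feasible representations thus include $S$ and are all functions of $S$. Since $S$ attains the optimal risk of the ideal program, the last assertion follows.

*Part 2.* To see that such models exist, take $\pi$ of rank $m$, let one feature be a positive noisy signal of $Y$, and keep the others constant. Every posterior then has the form $\pi\,\mathrm{diag}(b)$.

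A table $t\in K_{\rm rew}(\pi)$ of rank $m$ is interior to that cone. Indeed, if $tw=\pi\mathbf 1$ and $t'$ is near $t$, then
$$w'=w+t'^\top(t't'^\top)^{-1}(\pi\mathbf 1-t'w)$$
is positive and solves $t'w'=\pi\mathbf 1$.

Choose positive kernels $(\theta_0,\mu_0)$ with $\theta_0$ independent of $(e,y)$. At this point $\rho_X=\rho_S$. By continuity and finiteness, $X$ passes $K_{\rm rew}$ on an open neighborhood of $(\theta_0,\mu_0)$. By Theorem 5, it passes every valid local criterion there.

A singleton $B=\{(s,x)\}$ is split, so $t_B$ has a density as in part 1. For almost every $(\theta,\mu)$, its column sums are therefore not proportional to $P(Y\mid S=s)$. Hence the conditional mutual information $I(Y;X_z\mid S)$ is positive. This quantity is the gap between the optimal log losses of $S$ and $X$. ∎

### B.7 Proposition 10

In type suf, $g(y\mid s)=P_e(y\mid s)$ for every $e$, so $\mathbb E_e[1/g(Y\mid S)\mid S]=k$.

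In the other four types, part 3 of Lemma 12 applies. We claim that $g(y\mid s)\propto b(y,s)$.

- In types con and bal, $f=P_e(y)$, so $P_e(y\mid s)/P_e(y)\propto b(y,s)$.
- In type mar, $b\equiv1$.
- In type rew, $a\equiv1$ and $\sum_yf=1$, so a multiple of $1/b(\cdot,s)$ solves the training equations. The rank assumption makes this the only solution.

For every environment $e$, it follows that
$$\mathbb E_e\Big[\frac1{g(Y\mid S)}\Big]\le\int a(e,s)\sum_yf(e,y,s)\sum_{y'}b(y',s)\,Q(ds)=\sum_{y'}\int a(e,s)b(y',s)\,Q(ds)=k.$$
The last equality holds because each integrand is an interventional probability density. Jensen's inequality gives the bound on log loss, and Markov's inequality gives the coverage. If $Y$ is assigned uniformly at random, the joint density of $(S,Y)$ is $a(e,s)b(y,s)/k$, whose posterior is $g$. ∎
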